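\documentclass[10pt,oneside,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Trapezoidal rules with common shifts]{Order-optimal trapezoidal rules with common shifts for fractional powers of operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We approximate the powers $\cL^{-\alpha}$, $0<\alpha<1$, of a self-adjoint operator with spectrum in $[1,+\infty)$ by means of $n$ shifted inversions that do not depend on $\alpha$. Given an arbitrary tolerance for each exponent, we show that one explicit integral determines how many shifts are needed, up to an absolute constant times $1/\sin(\alpha\pi)$ in the tolerances. The upper bound is attained by an end-corrected trapezoidal rule with real shifts, and the lower bound holds for all rational approximations with a common denominator. For $\alpha\in[a,b]\subset(0,1)$ the optimal error has the order $\exp(-2\pi\theta\sqrt{\alpha n})$, where $\theta^{-2}=1+\frac14\ln(b/a)$. On the whole of $(0,1)$ we obtain the bound $C\exp(-4\pi\sqrt{\alpha n/(5+\ln n)})$ with $C$ absolute, and $4\pi$ cannot be increased in a bound uniform in $\alpha$. The symmetric double-exponential rule cannot exceed $(2+\sqrt2)\pi$, even when tuned to a single exponent. The theory also covers data in the domain of $\cL^{\beta}$, with $\beta\in[0,1]$ unknown.
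\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the computation of $\cL^{-\alpha}g$, $\alpha\in(0,1)$, where $\cL$ is a possibly unbounded self-adjoint operator in a Hilbert space, with $\sigma(\cL)\subseteq[1,+\infty)$. The problem arises in fractional diffusion. The usual methods replace $\lambda^{-\alpha}$ by a rational function, so that their cost is the number $n$ of inversions $(\cL+s_j\mathcal I)^{-1}g$. Many of them come from a quadrature rule applied to
\begin{equation}\label{rep}
\lambda^{-\alpha}=c_\alpha\int_0^{+\infty}\frac{s^{-\alpha}}{\lambda+s}\,ds,
\qquad c_\alpha=\frac{\sin(\alpha\pi)}{\pi}.
\end{equation}

The trapezoidal rule with a single-exponential (SE) transform was analyzed in \cite{BP}. Aceto and Novati \cite{AN} refine its parameters and give the rate $\exp(-\pi\sqrt{2\alpha(1-\alpha)n})$. Their main result concerns a double-exponential (DE) transform whose step and scaling are tuned to $\alpha$. By asymptotic approximations, supported by experiments, they arrive at an estimate which, in terms of the total number $n$ of nodes, reads
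\begin{equation}\label{ANrate}
\exp\Big(-\big(3.3\pi\sqrt r+o(1)\big)\sqrt{\alpha n/\ln n}\Big),\qquad 0<r<1.
\end{equation}
Rieder \cite{Ri} proves estimates of type $\exp(-c\sqrt{(\alpha+\beta)n/\ln n})$ for a DE rule with complex nodes and data in the domain of $\cL^\beta$. His rule does not need to know $\beta$.

For one exponent and general data the optimum is known. After the work of Ganelius \cite{Ga} and others, Stahl \cite{St} showed that the best rational approximation of degree $n$ has error asymptotic to $4^{1+\alpha}\sin(\alpha\pi)\exp(-2\pi\sqrt{\alpha n})$; see \cite{HLMMV} for its use with operators. The same order is reached by explicit tapered poles together with a polynomial part \cite{HHT,XYW,XXYZ,XZ}. These poles depend on $\alpha$. If their clustering parameter $\sigma$ is frozen, the resulting rate is $\exp(-\min\{\sigma\alpha,4\pi^2/\sigma\}\sqrt n)$ \cite[Theorem 1.2]{XYW}. Shifts that do not depend on $\alpha$ are desirable when the exponent is fitted to data, since the inversions are then done once. They have been studied through reduced bases \cite{BGZ}, through Zolotarev points for a bounded spectrum \cite{DHS}, and through greedy selection \cite{LL}. To our knowledge, the accuracies that one set of shifts can deliver to different exponents at the same time have not been determined.

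Here we determine them. Suppose that we ask for the accuracy $e^{-\ell(\alpha)}$ for each $\alpha$ in some set. We prove that
\begin{equation}\label{law}
\frac1{2\pi^2}\int_0^{+\infty}\sup_\alpha\big(\ell(\alpha)-\alpha t\big)_+\,dt
\end{equation}
shifts are sufficient if the tolerances are multiplied by an absolute constant, and necessary if they are multiplied by $\sin(\alpha\pi)/300$ (Theorem \ref{main}). Sufficiency is obtained by an end-corrected trapezoidal rule whose node density is essentially the integrand of (\ref{law}). Necessity holds for arbitrary complex poles and arbitrary numerators. In particular, for every $n$ there are $n$ positive shifts for which the error is at most
\begin{equation}\label{allrate}
C\exp\Big(-4\pi\sqrt{\alpha n/(5+\ln n)}\Big)\qquad\text{for all }\alpha\in(0,1),
\end{equation}
with $C$ absolute. This bound is rigorous, has a larger exponent than (\ref{ANrate}), and requires no tuning of the nodes to $\alpha$. Neither the logarithm nor the constant $4\pi$ can be improved in a bound that is uniform in $\alpha$. On an interval $[a,b]\subset(0,1)$ the logarithm disappears, and the optimal order is
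\begin{equation}\label{rangerate}
\exp\big(-2\pi\theta\sqrt{\alpha n}\big),\qquad \theta=\Big(1+\frac14\ln\frac ba\Big)^{-1/2}.
\end{equation}
Thus Stahl's rate is available on the whole interval with $1+\frac14\ln(b/a)$ times as many shifts as for one exponent, whereas the estimate for frozen tapered poles requires the factor $\sqrt{b/a}$. For $a=b$ we recover Stahl's order, though not his constant. Formula (\ref{law}) also holds for data in the domain of $\cL^\beta$, $0\le\beta\le1$, with $\alpha$ replaced by $\alpha+\beta$. For fixed $\alpha$ and this range of $\beta$, it removes the logarithm from Rieder's estimate and gives the best constant in the exponent.

Several of our tools are borrowed. Designing a node density so as to level the error is an idea from \cite{TOS,TNW}. Replacing a tail of the trapezoidal sum by a few terms goes back to \cite{BM,HHT}. The lower bound combines an integral inequality of Newman \cite{Ne} with a duality argument of a kind familiar in the approximation of Markov functions \cite{An}. What we add is the convex envelope in (\ref{law}), a transform that realizes it for all exponents at once, and a localized lower bound that matches it.

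Section \ref{s2} contains an error bound for the trapezoidal rule with a variable node density. The transform and the finite rule are constructed in Section \ref{s3}. In Section \ref{s4} we prove the lower bound and the main theorem. Section \ref{s5} derives (\ref{allrate}) and (\ref{rangerate}) and compares them with the DE rule. Section \ref{s6} concludes.

\section{The trapezoidal rule with a variable node density}\label{s2}

We set $\cP=(0,1)\times[0,1]$, and for $(\alpha,\beta)\in\cP$ we always write $\gamma=\alpha+\beta$. Note that $0<\gamma<2$ and $c_\alpha\le\alpha\le\gamma$.

\begin{definition}
An \emph{$n$-point rule} consists of at most $n$ positive shifts $s_j$ and, for every $\alpha\in(0,1)$, of a real function
\[
Q_\alpha(\lambda)=w_0(\alpha)+\sum_j\frac{w_j(\alpha)}{\lambda+s_j}.
\]
The shifts are independent of $\alpha$ and $\beta$, and the weights are independent of $\beta$. The error of the rule is
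\[
E(\alpha,\beta)=\sup_{\lambda\ge1}\lambda^{-\beta}\big|\lambda^{-\alpha}-Q_\alpha(\lambda)\big|.
\]
\end{definition}

By the spectral theorem, $E(\alpha,\beta)$ is the smallest constant such that
\[
\|\cL^{-\alpha}g-Q_\alpha(\cL)g\|\le E(\alpha,\beta)\,\|\cL^\beta g\|
\]
for all operators $\cL$ as above and all $g$ in the domain of $\cL^\beta$. The case $\beta=0$ is the operator norm considered in \cite{AN}.

Subtracting (\ref{rep}) from its value at $\lambda=1$ and putting $s=e^t$, we get
\begin{equation}\label{rep2}
\lambda^{-\alpha}=1-c_\alpha\int_{\R}f_\lambda(t)\,dt,\qquad
f_\lambda(t)=\frac{(\lambda-1)e^{(1-\alpha)t}}{(1+e^t)(\lambda+e^t)}.
\end{equation}
If $t=x$ or $t=x+3\pi i/2$ with $x\in\R$, then $|1+e^t|\ge e^x$ and $|\lambda+e^t|\ge\max\{\lambda,e^x\}\ge\lambda^{1-\beta}e^{\beta x}$. On these two lines we therefore have
\begin{equation}\label{fb}
\lambda^{-\beta}|f_\lambda(t)|\le e^{-\gamma x}.
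\end{equation}

Let $\chi$ be a smooth increasing bijection of $\R$ with $\chi'>0$, and let $\psi=\chi^{-1}$. The substitution $t=\psi(x)$ in (\ref{rep2}), followed by the trapezoidal rule with unit step, gives
\begin{equation}\label{S}
S_\alpha(\lambda)=1-\sum_{j\in\mathbb Z}v_j\frac{\lambda-1}{\lambda+s_j},\qquad
t_j=\psi(j),\quad s_j=e^{t_j},\quad v_j=c_\alpha\frac{s_j^{1-\alpha}}{1+s_j}\psi'(j).
\end{equation}
The density of the nodes $t_j$ is $\chi'$.

\begin{theorem}\label{general}
Let $\chi$ be analytic for $|\Im t|<2\pi$ and real on $\R$, with $\chi''$ bounded on $\R$. Suppose that, for some continuous $\Phi:\R\to[0,+\infty)$,
\begin{equation}\label{dens}
\Re\chi'(x+iy)\ge\frac{1+\Phi(x)}{2\pi^2},\qquad x\in\R,\quad|y|<2\pi.
\end{equation}
Then the series (\ref{S}) converges and, for $(\alpha,\beta)\in\cP$ and $\lambda\ge1$,
\[
\lambda^{-\beta}|\lambda^{-\alpha}-S_\alpha(\lambda)|\le
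\frac{4\big(\lambda^{-\gamma}e^{-\Phi(\ln\lambda)}+e^{-\Phi(0)}\big)}{e-1}
+\frac{2c_\alpha}{e^{3/2}-1}\int_\R e^{-\gamma x-\frac32\Phi(x)}dx.
\]
\end{theorem}

\begin{proof}
We may assume $\lambda>1$. Let $F(x)=f_\lambda(\psi(x))\psi'(x)$. The functions $f_\lambda$ and $f_\lambda'$ decay exponentially, while $1/\chi'$ and $\chi''$ are bounded. Hence $F$ is integrable, and so is $F'$, because $\int|F'|dx=\int|(f_\lambda/\chi')'|dt$. It follows that $\sum_j|F(j)|<+\infty$ and that the Poisson summation formula applies. It gives
\begin{equation}\label{poisson}
\lambda^{-\alpha}-S_\alpha(\lambda)=2c_\alpha\Re\sum_{k\ge1}\int_\R f_\lambda(t)e^{2\pi ik\chi(t)}dt.
\end{equation}
Integrating (\ref{dens}) along a vertical segment we obtain
\[
\big|e^{2\pi ik\chi(x+iy)}\big|\le\exp\Big(-\frac{ky}{\pi}\big(1+\Phi(x)\big)\Big),\qquad0\le y<2\pi.
\]
In the strip $0\le\Im t\le3\pi/2$ the function $f_\lambda$ tends to zero uniformly as $|\Re t|\to\infty$. Its only poles there are $\ln\lambda+i\pi$ and $i\pi$. They are simple, with residues of modulus $\lambda^{-\alpha}$ and $1$. We move the path to $\Im t=3\pi/2$ and use (\ref{fb}). The modulus of the $k$th integral in (\ref{poisson}), multiplied by $\lambda^{-\beta}$, is then at most
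\[
2\pi\lambda^{-\gamma}e^{-k(1+\Phi(\ln\lambda))}+2\pi e^{-k(1+\Phi(0))}
+\int_\R e^{-\gamma x-\frac32k(1+\Phi(x))}dx.
\]
It remains to sum over $k$, using $\pi c_\alpha\le1$ and $\sum_{k\ge1}e^{-k\mu(1+\Phi)}\le e^{-\mu\Phi}/(e^\mu-1)$ with $\mu=1$ and $\mu=3/2$.
\end{proof}

\section{The envelope transform}\label{s3}

\begin{definition}
Let $A\subseteq\cP$ be nonempty and let $\ell:A\to\R$ be any function. We think of $e^{-\ell(\alpha,\beta)}$ as the tolerance assigned to $(\alpha,\beta)$. The \emph{envelope} and the \emph{cost} of $\ell$ are
\[
\Phi(t)=\sup_{(\alpha,\beta)\in A}\big(\ell(\alpha,\beta)-\gamma t\big)_+\quad(t\in\R),\qquad
\cN(\ell)=\frac1{2\pi^2}\int_0^{+\infty}\Phi(t)\,dt.
\]
\end{definition}

If $\Phi$ is finite at one point, then it is finite everywhere, convex, nonincreasing and $2$-Lipschitz. In this section we assume that $\Phi$ vanishes somewhere, and we denote by $U$ its smallest nonnegative zero.

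\subsection{The node density}

We define
\begin{equation}\label{chi}
\chi(0)=0,\qquad
\chi'(t)=\frac1{2\pi^2}\Big(1+\int_\R\kappa(t-x)\Phi(x)\,dx\Big),\qquad
\kappa(t)=\frac1{4\pi}\sech\frac t4.
\end{equation}

\begin{lemma}\label{chil}
The function $\chi$ satisfies the hypotheses of Theorem \ref{general}. Its inverse $\psi$ is convex, with $0<\psi'\le2\pi^2$, and
\[
\chi(U)\le\cN(\ell)+\frac U{2\pi^2}+2.
\]
\end{lemma}

\begin{proof}
The kernel $\kappa$ is analytic for $|\Im t|<2\pi$ and decays exponentially, uniformly in every narrower strip. So $\chi$ is analytic there. For $|y|<2\pi$ the function
\[
\kappa_y(x)=\Re\kappa(x+iy)=\frac{\cosh(x/4)\cos(y/4)}{4\pi|\cosh((x+iy)/4)|^2}
\]
is positive and even, and by Cauchy's theorem its integral equals $\int\kappa=1$. Since $\Phi$ is convex, Jensen's inequality gives $\kappa_y*\Phi\ge\Phi$, which is (\ref{dens}). On $\R$ we have $2\pi^2\chi''=\kappa*\Phi'\in[-2,0]$. Thus $\chi''$ is bounded and $\psi$ is convex, and $\psi'\le2\pi^2$ follows from (\ref{dens}).

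For $x>0$, since $\Phi$ is nonincreasing and $2$-Lipschitz,
\begin{multline*}
\int_0^U\big(\Phi(t+x)+\Phi(t-x)-2\Phi(t)\big)dt\\
=\int_0^x\big(\Phi(U+y)-\Phi(U-y)+\Phi(-y)-\Phi(y)\big)dy\le2x^2.
\end{multline*}
Integration against $\kappa$ over $x>0$ gives $\int_0^U(\kappa*\Phi-\Phi)\,dt\le\int_\R x^2\kappa(x)\,dx=4\pi^2$. The bound on $\chi(U)$ follows.
\end{proof}

\subsection{The discretization error}

Fix $(\alpha,\beta)\in A$, and write $\ell=\ell(\alpha,\beta)$ and $\varepsilon=e^{-\ell}$. Since $\Phi(x)\ge(\ell-\gamma x)_+$, we have
\begin{equation}\label{eps}
e^{-\gamma x-\Phi(x)}\le\varepsilon\quad(x\in\R),\qquad\text{in particular}\quad
e^{-\Phi(0)}\le\varepsilon,\quad e^{-\gamma U}\le\varepsilon.
\end{equation}
The substitution $x=\ell/\gamma+y$ also gives
\[
\int_\R e^{-\gamma x-\frac32\Phi(x)}dx\le
\varepsilon\int_{-\infty}^0e^{\gamma y/2}dy+\varepsilon\int_0^{+\infty}e^{-\gamma y}dy=\frac{3\varepsilon}\gamma.
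\]
By Theorem \ref{general} and $c_\alpha\le\gamma$, for all $\lambda\ge1$,
\begin{equation}\label{disc}
\lambda^{-\beta}|\lambda^{-\alpha}-S_\alpha(\lambda)|\le\Big(\frac8{e-1}+\frac6{e^{3/2}-1}\Big)\varepsilon\le6.4\,\varepsilon.
\end{equation}

\subsection{Truncation and end correction}

Let $J=\lfloor\chi(U)\rfloor$. We discard the terms of (\ref{S}) with $j>J$, for which $t_j>U$. By Lemma \ref{chil}, $\psi'(j)\le t_{j+1}-t_j\le2\pi^2$. Hence (\ref{fb}) and (\ref{eps}) give
\begin{align}
\lambda^{-\beta}\sum_{j>J}v_j\frac{\lambda-1}{\lambda+s_j}
&\le c_\alpha\sum_{j>J}e^{-\gamma t_j}(t_{j+1}-t_j)\notag\\
&\le c_\alpha\sum_{j>J}\Big(\int_{t_j}^{t_{j+1}}e^{-\gamma t}dt+2\pi^2\big(e^{-\gamma t_j}-e^{-\gamma t_{j+1}}\big)\Big)\notag\\
&\le c_\alpha\Big(\frac1\gamma+2\pi^2\Big)e^{-\gamma U}\le(1+2\pi)\varepsilon\le7.3\,\varepsilon.\label{right}
\end{align}

The terms with $j\le0$ have $s_j\in(0,1]$, and we replace them by
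\[
m=\big\lceil\tfrac35(\Phi(0)+1)\big\rceil
\]
terms. Let $T_m$ be the Chebyshev polynomial, let $\sigma_1,\dots,\sigma_m\in(0,1)$ be the zeros of $T_m(2s-1)$, and let $\Lambda_1,\dots,\Lambda_m$ be the corresponding Lagrange polynomials. The rule is
\begin{equation}\label{rule}
Q_\alpha(\lambda)=1-\sum_{k=1}^m\tilde v_k\frac{\lambda-1}{\lambda+\sigma_k}-\sum_{j=1}^Jv_j\frac{\lambda-1}{\lambda+s_j},
\qquad\tilde v_k=\sum_{j\le0}v_j\Lambda_k(s_j).
\end{equation}
The last series converges because (\ref{S}) does. Since $(\lambda-1)/(\lambda+s)=1-(1+s)/(\lambda+s)$, formula (\ref{rule}) defines an $(m+J)$-point rule. The weights $v_j$ are positive, while the $\tilde v_k$ need not be.

The remainder of Lagrange interpolation is
\[
\frac1{\lambda+s}-\sum_{k=1}^m\frac{\Lambda_k(s)}{\lambda+\sigma_k}=\frac{T_m(2s-1)}{T_m(-2\lambda-1)}\,\frac1{\lambda+s}.
\]
For $s\in[0,1]$ and $\lambda\ge1$ the first factor on the right has modulus at most $1/T_m(3)$. We have $T_m(3)\ge3$ and
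\[
T_m(3)\ge\tfrac12(3+\sqrt8)^m\ge e^{\Phi(0)}\ge1/\varepsilon,
\]
because $\ln(3+\sqrt8)>5/3$. By (\ref{disc}), the error caused by the replacement, multiplied by $\lambda^{-\beta}$, is therefore at most
\begin{equation}\label{left}
\frac{\lambda^{-\beta}}{T_m(3)}\sum_{j\in\mathbb Z}v_j\frac{\lambda-1}{\lambda+s_j}\le\frac{1+6.4\,\varepsilon}{T_m(3)}\le3.2\,\varepsilon.
\end{equation}
Adding (\ref{disc}), (\ref{right}) and (\ref{left}), and counting the nodes by Lemma \ref{chil}, we have proved the following result.

\begin{theorem}\label{explicit}
Suppose that the envelope $\Phi$ of $\ell:A\to\R$ has a smallest nonnegative zero $U$. Then the rule (\ref{rule}) uses at most
\[
\cN(\ell)+\frac U{2\pi^2}+\frac35\Phi(0)+4
\]
shifts, and $E(\alpha,\beta)\le17e^{-\ell(\alpha,\beta)}$ for all $(\alpha,\beta)\in A$.
\end{theorem}

For example, for $\alpha=1/2$ and $\beta=0$ the theorem guarantees the error $10^{-10}$ with at most $56$ inversions. The SE estimate of \cite{AN} requires $121$.

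\section{The minimax problem}\label{s4}

We now compare (\ref{rule}) with all rational approximations that share a denominator. Let $q$ be a complex polynomial of degree at most $n$, with zeros $\lambda_j\notin[1,+\infty)$ counted with multiplicity. We call such a $q$ an \emph{$n$-denominator} and set
\[
E_q(\alpha,\beta)=\inf_p\,\sup_{\lambda\ge1}\lambda^{-\beta}\Big|\lambda^{-\alpha}-\frac{p(\lambda)}{q(\lambda)}\Big|.
\]
Here $p$ ranges over the complex polynomials of any degree, so it may depend on both $\alpha$ and $\beta$. A pair of conjugate poles counts as two poles.

\subsection{A localized lower bound}

Let $z_j=\sqrt{1-\lambda_j}$ with $\Re z_j>0$, and define
\[
B(z)=\prod_j\frac{z-z_j}{z+\overline{z_j}},\qquad V(t)=-2\ln|B(e^{t/2})|,\qquad W(u)=\int_u^{u+1}V(t)\,dt.
\]
For $y>0$ we have
\[
1\ge\Big|\frac{y-z_j}{y+\overline{z_j}}\Big|^2=\frac{y^2+|z_j|^2-2y\Re z_j}{y^2+|z_j|^2+2y\Re z_j}\ge\Big(\frac{y-|z_j|}{y+|z_j|}\Big)^2.
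\]
Consequently, with $u_j=\ln|1-\lambda_j|$,
\begin{equation}\label{V}
0\le V(t)\le\sum_jH(t-u_j),\qquad H(x)=-2\ln\Big|\tanh\frac x4\Big|.
\end{equation}
Since $\int_0^{+\infty}\ln\coth x\,dx=\pi^2/8$, we have $\int_\R H=2\pi^2$. This gives Newman's inequality \cite{Ne} in the form
\begin{equation}\label{newman}
W\ge0,\qquad\int_0^{+\infty}W(u)\,du\le2\pi^2n.
\end{equation}
The function $W$ depends on $q$ alone. The next lemma bounds it from below at every point, separately for each $(\alpha,\beta)$. For $u\ge0$ let $P_u$ be the probability measure on $\R$ given by
\[
dP_u(\omega)=\frac1\pi\,\frac{\rho\,d\omega}{\rho^2+\omega^2},\qquad\rho=e^{u/2}.
\]

\begin{lemma}\label{local}
For every polynomial $p$, every $(\alpha,\beta)\in\cP$ and every $u\ge0$, with $\lambda=1+\omega^2$,
\begin{equation}\label{loc}
\int_\R\lambda^{-\beta}\Big|\lambda^{-\alpha}-\frac{p(\lambda)}{q(\lambda)}\Big|\,dP_u(\omega)\ge\frac{\sin(\alpha\pi)}{270}\,e^{-\gamma u-W(u)}.
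\end{equation}
In particular, $E_q(\alpha,\beta)$ is at least the right-hand side.
\end{lemma}

\begin{proof}
Let $r=p/q$ and let $D$ be the left-hand side of (\ref{loc}). We may assume $D<+\infty$, which forces $\deg p-\deg q<\beta+1/2$. The function
\[
G(z)=B(z)\overline{B(\bar z)}\;\frac\rho{(z+\rho)^2}\Big(\frac\rho{z+\rho}\Big)^{2\beta}
\]
is analytic and bounded for $\Re z\ge0$. The zeros of $B$ cancel the poles of $r(1-z^2)$ in this half-plane, and $r(1-z^2)G(z)=O(|z|^{-1-\delta})$ for some $\delta>0$. By Cauchy's theorem,
\[
\int_\R r(1+\omega^2)G(i\omega)\,d\omega=0.
\]
For $s>0$ and $y=\sqrt{1+s}$, Poisson's formula for the half-plane gives
\[
\frac1\pi\int_\R\frac{G(i\omega)}{1+\omega^2+s}\,d\omega=\frac{G(y)}y.
\]
We multiply by $c_\alpha s^{-\alpha}$ and integrate in $s$. By (\ref{rep}) and Fubini's theorem,
\begin{equation}\label{dual}
\frac1\pi\int_\R\big(\lambda^{-\alpha}-r(\lambda)\big)G(i\omega)\,d\omega=2c_\alpha\int_1^{+\infty}(y^2-1)^{-\alpha}G(y)\,dy.
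\end{equation}

On the imaginary axis $|B|=1$, and $\rho^2/(\rho^2+\omega^2)\le e^u/\lambda$ because $\rho\ge1$. So the left-hand side of (\ref{dual}) has modulus at most $e^{\beta u}D$.

On the right-hand side the integrand is nonnegative, since $B(y)\overline{B(\bar y)}=|B(y)|^2$ for real $y$. We keep only the range $y=\rho e^{x/2}$, $0\le x\le1$. There
\[
(y^2-1)^{-\alpha}\ge e^{-\alpha u-1},\qquad
\Big(\frac\rho{y+\rho}\Big)^{2\beta}\ge\frac1{(1+\sqrt e)^2},\qquad
\frac{2\rho\,dy}{(y+\rho)^2}=\frac{dx}{4\cosh^2(x/4)}.
\]
As $4\pi e(1+\sqrt e)^2\cosh^2(1/4)<270$, we conclude that
\[
e^{\beta u}D\ge\frac{\sin(\alpha\pi)}{270}\,e^{-\alpha u}\int_0^1e^{-V(u+x)}dx.
\]
By Jensen's inequality the last integral is at least $e^{-W(u)}$.
\end{proof}

\subsection{The optimal number of shifts}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $A\subseteq\cP$ be nonempty, let $\ell:A\to\R$ be arbitrary, and let $n\ge1$.
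\begin{enumerate}
\item[(i)] If $n\ge\cN(\ell)$, there is an $n$-point rule such that
\[
E(\alpha,\beta)\le Ce^{-\ell(\alpha,\beta)}\qquad\text{for all }(\alpha,\beta)\in A.
\]
\item[(ii)] If $n\le\cN(\ell)$, then for every $n$-denominator $q$,
\[
E_q(\alpha,\beta)\ge\frac{\sin(\alpha\pi)}{300}\,e^{-\ell(\alpha,\beta)}\qquad\text{for some }(\alpha,\beta)\in A.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $K=1+4\pi^2$ and $C=e^{K+10}$. If $\Phi(0)\le K+10$, the rule $Q_\alpha\equiv1$ has error at most $1\le Ce^{-\ell}$. Otherwise we apply Theorem \ref{explicit} to $\ell-K$, whose envelope is $\Phi_K=(\Phi-K)_+$. Since $\Phi$ is nonincreasing and integrable on $[0,+\infty)$, the function $\Phi_K$ has a smallest positive zero $U$. Moreover $10<\Phi_K(0)\le2U$, so that $\frac35\Phi_K(0)+4\le2U$, and
\[
\cN(\ell-K)\le\cN(\ell)-\frac{KU}{2\pi^2}.
\]
The number of shifts is therefore at most
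\[
\cN(\ell)-\frac{(K-1)U}{2\pi^2}+2U=\cN(\ell)\le n,
\]
and the error is at most $17e^Ke^{-\ell}\le Ce^{-\ell}$.

(ii) Suppose that the inequality fails at every point of $A$. Lemma \ref{local} then gives
\[
W(u)\ge\ell(\alpha,\beta)-\gamma u+\ln\tfrac{10}9\qquad\text{for all }u\ge0,\ (\alpha,\beta)\in A.
\]
Taking the supremum over $A$, we see that $W\ge\Phi+\ln\frac{10}9$ on the set $\{u\ge0:\Phi(u)>0\}$. This set has positive measure, since $\cN(\ell)\ge1$. By (\ref{newman}) we get $\cN(\ell)<n$, a contradiction.
\end{proof}

The constant $C$ produced by this proof is very large, because it absorbs all the lower-order terms in the number of shifts. For actual computations one should use Theorem \ref{explicit}.

\subsection{Attainable root-exponential rates}

For $\mu>0$, a change of variable shows that $\cN(\mu\ell)=\mu^2\cN(\ell)$. Hence the rates $e^{-c(\alpha,\beta)\sqrt n}$ are simultaneously attainable when $\cN(c)\le1$. The converse holds even for one fixed operator and fixed data. To state it, consider
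\[
\nu=\sum_{k\ge0}\frac{P_k}{(k+1)(k+2)},
\]
which is a probability measure on $\R$. Let $\cL_0$ be multiplication by $1+\omega^2$ in $L^2(\nu)$, and let $g_\beta=\cL_0^{-\beta}1$, so that $\|\cL_0^\beta g_\beta\|=1$.

\begin{proposition}\label{rates}
Let $A\subseteq\cP$ be nonempty and let $c:A\to(0,+\infty)$.
\begin{enumerate}
\item[(i)] If $\cN(c)\le1$, then for every $n$ there is an $n$-point rule with $E(\alpha,\beta)\le Ce^{-c(\alpha,\beta)\sqrt n}$ on $A$.
\item[(ii)] If $\cN(c)>1$, there are a finite set $A_0\subseteq A$ and $\delta>0$ such that, for all large $n$ and every $n$-denominator $q$, some $(\alpha,\beta)\in A_0$ satisfies
\[
\inf_p\big\|\cL_0^{-\alpha}g_\beta-(p/q)(\cL_0)g_\beta\big\|\ge e^{-(1-\delta)c(\alpha,\beta)\sqrt n}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is Theorem \ref{main}(i) with $\ell=c\sqrt n$.

For (ii), recall that the supremum of a family of continuous functions on $\R$ is the supremum of a countable subfamily. By monotone convergence there are a finite set $A_0$ and $\delta\in(0,1/2)$ such that $c_0=(1-2\delta)c|_{A_0}$ has $\cN(c_0)>1$.

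For $k=\lfloor u\rfloor$ we have $P_u\le\sqrt e\,P_k\le4(u+2)^2\nu$. By the Cauchy--Schwarz inequality, the left-hand side of (\ref{loc}) is at most $2(u+2)$ times the norm in the statement. If the claimed inequality fails on all of $A_0$, it follows that
\[
W(u)\ge(1-\delta)c(\alpha,\beta)\sqrt n-\gamma u-\ln\frac{540(u+2)}{\sin(\alpha\pi)},\qquad u\ge0,\quad(\alpha,\beta)\in A_0.
\]
The envelope of $c_0\sqrt n$ vanishes for $u\ge\sqrt n\max_{A_0}(c/\gamma)$, and below this value the logarithm is $O(\ln n)$. So, for $n$ beyond a threshold independent of $q$, the function $W$ dominates that envelope on $[0,+\infty)$. Then (\ref{newman}) gives $n\ge n\cN(c_0)$, a contradiction.
\end{proof}

In (ii) the denominator may be chosen with full knowledge of $\cL_0$ and of the data. The bound therefore applies to rational Krylov and reduced basis methods built on $n$ common shifts, including shifts that are selected adaptively.

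\section{Convergence rates}\label{s5}

\subsection{A bounded range of parameters}

In view of Stahl's theorem, the natural tolerances are $\ell=c\sqrt\gamma$ with a constant $c>0$. If $\gamma$ ranges over $[a,b]$, maximizing $c\sqrt\gamma-\gamma t$ gives
\[
\Phi(t)=\begin{cases}
c\sqrt b-bt,&t\le c/(2\sqrt b),\\
c^2/(4t),&c/(2\sqrt b)\le t\le c/(2\sqrt a),\\
(c\sqrt a-at)_+,&t\ge c/(2\sqrt a).
\end{cases}
\]
The integrals of the three pieces over $t\ge0$ are $\frac38c^2$, $\frac18c^2\ln(b/a)$ and $\frac18c^2$. Thus
\begin{equation}\label{cost}
\cN(c\sqrt\gamma)=\frac{c^2}{4\pi^2}\Big(1+\frac14\ln\frac ba\Big).
\end{equation}
The linear pieces correspond to tapered poles. The middle piece, a density proportional to $1/t$ in the variable $t=\ln s$, corresponds to DE nodes. Choosing $c$ so that (\ref{cost}) equals $n$, we obtain from Theorem \ref{main} the following result.

\begin{corollary}\label{range}
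Suppose that $\alpha+\beta$ ranges exactly over $[a,b]$ as $(\alpha,\beta)$ ranges over $A\subset\cP$, and let $\theta$ be as in (\ref{rangerate}). For every $n\ge1$ there is an $n$-point rule with
\[
E(\alpha,\beta)\le C\exp\big(-2\pi\theta\sqrt{(\alpha+\beta)n}\big)\qquad\text{on }A.
\]
For every $n$-denominator $q$ there is $(\alpha,\beta)\in A$ with
\[
E_q(\alpha,\beta)\ge\frac{\sin(\alpha\pi)}{300}\exp\big(-2\pi\theta\sqrt{(\alpha+\beta)n}\big).
\]
\end{corollary}

The choice $A=[a,b]\times\{0\}$ gives (\ref{rangerate}). When $b/a\le e^4$ we have $\theta^2\ge1/2$. A single set of shifts then converges faster, for every $\alpha\in[a,b]$, than the SE estimate with parameters tuned to that $\alpha$. For $[a,b]=[0.1,0.9]$ the number of shifts is about $1.55$ times the number needed for one exponent, against the factor $3$ for frozen tapered poles.

The choice $A=\{\alpha\}\times[0,1]$ describes one exponent and data of unknown smoothness. The optimal order is then $\exp(-2\pi\theta\sqrt{(\alpha+\beta)n})$ with $\theta^{-2}=1+\frac14\ln(1+1/\alpha)$.

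\subsection{All the exponents at once}

As $a\to0$ the cost (\ref{cost}) diverges. By Proposition \ref{rates}, no sequence of common denominators converges like $e^{-c\sqrt{\alpha n}}$ for all $\alpha\in(0,1)$, however small $c>0$ is. The loss is measured by the next result.

\begin{theorem}\label{all}
There is an absolute constant $C'$ such that for every $n\ge1$ some $n$-point rule satisfies
\[
E(\alpha,\beta)\le C'\exp\bigg(-4\pi\sqrt{\frac{(\alpha+\beta)n}{5+\ln n}}\bigg)\qquad\text{for all }(\alpha,\beta)\in\cP.
\]
Conversely, let $c>4\pi$ and $C''>0$. If $n$ is large enough, no $n$-denominator satisfies $E_q(\alpha,0)\le C''\exp(-c\sqrt{\alpha n/\ln n})$ for all $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
Let $c_n=4\pi\sqrt{n/(5+\ln n)}$. On $\cP$ define $\ell=c_n\sqrt\gamma$ if $\gamma\ge1/n$, and $\ell=0$ otherwise. The points with $\ell=0$ do not affect $\Phi$ on $[0,+\infty)$. So (\ref{cost}), with $a=1/n$ and $b=2$, gives
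\[
\cN(\ell)=n\,\frac{4+\ln(2n)}{5+\ln n}\le n.
\]
Since $\ell\ge c_n\sqrt\gamma-2\pi$ on all of $\cP$, Theorem \ref{main}(i) proves the first claim with $C'=Ce^{2\pi}$.

For the converse choose $\delta\in(0,1)$ with $c'=4\pi/\sqrt{1-\delta}<c$. We apply Corollary \ref{range} to $A=[\frac12n^{\delta-1},\frac12]\times\{0\}$, for which $2\pi\theta\le c'/\sqrt{\ln n}$. It yields an $\alpha$ with $\alpha n\ge n^\delta/2$, $\sin(\alpha\pi)\ge1/n$ and
\[
E_q(\alpha,0)\ge\frac1{300n}\exp\big(-c'\sqrt{\alpha n/\ln n}\big).
\]
The assumed upper bound would imply $\exp\big((c-c')\sqrt{n^\delta/(2\ln n)}\big)\le300C''n$, which is false for large $n$.
\end{proof}

\subsection{Comparison with the double-exponential transform}

The DE rule that leads to (\ref{ANrate}) has $n=2M+1$ shifts
\begin{equation}\label{DE}
s_k=\tau\exp\big(\pi\sinh(kh)\big),\qquad|k|\le M.
\end{equation}
We show that the gap between (\ref{ANrate}) and (\ref{allrate}) cannot be closed by a better choice of $\tau$, of $h$, or of the weights.

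\begin{proposition}\label{DEprop}
Fix $\alpha\in(0,1)$ and $c>(2+\sqrt2)\pi$. For all large odd $n$ and all $\tau,h>0$, the polynomial $q(\lambda)=\prod_k(\lambda+s_k)$ with shifts (\ref{DE}) satisfies
\[
E_q(\alpha,0)\ge\exp\big(-c\sqrt{\alpha n/\ln n}\big).
\]
\end{proposition}

\begin{proof}
Suppose that the inequality fails along a sequence $n\to\infty$, with $\tau$ and $h$ depending on $n$. Put $L=c\sqrt{\alpha n/\ln n}$ and $\xi_k=(\alpha/L)\ln s_k$. By Lemma \ref{local},
\begin{equation}\label{WL}
W(u)\ge L-\alpha u-O(1),\qquad u\ge0.
\end{equation}
Fix $0<x<x'<1$, and let $Z$ be the number of indices with $\xi_k\in[x,x']$. Set
\[
R=\ln^2n,\qquad u'=xL/\alpha+R+1,\qquad u''=x'L/\alpha-R-1.
\]
In (\ref{V}) we now have $u_k=\ln(1+s_k)$, and $u_k-1\le\ln s_k\le u_k$ as soon as $u_k\ge1$. Hence every $u_k$ within distance $R$ of $[u',u''+1]$ is counted by $Z$. Since $H$ decays exponentially,
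\[
\int_{u'}^{u''}W\le\int_{u'}^{u''+1}V\le2\pi^2Z+n\int_{|y|>R}H(y)\,dy=2\pi^2Z+o(1).
\]
Together with (\ref{WL}) this gives
\begin{equation}\label{Z}
Z\ge(1-o(1))\,\frac{c^2}{2\pi^2}(x'-x)(1-x')\,\frac n{\ln n}.
\end{equation}

In particular, for large $n$ both $[1/5,2/5]$ and $[3/5,4/5]$ contain some $\xi_k$. As $\xi_k-\xi_0=(\alpha\pi/L)\sinh(kh)$, it follows that $2\alpha\pi\sinh(Mh)\ge L/5$. Thus $Mh\ge(\frac12-o(1))\ln n$, that is,
\[
1/h\le(1+o(1))\,n/\ln n.
\]
Regarding $k$ as a real variable, we have $d\xi_k/dk\ge h|\xi_k-\xi_0|$. Therefore
\[
Z\le1+\frac{x'-x}{h\dist(\xi_0,[x,x'])}
\]
whenever the distance is positive. We pass to a subsequence along which $\xi_0\to\xi\in[-\infty,+\infty]$. Comparison with (\ref{Z}) shows that $\xi$ is finite and that $c^2(1-x')\dist(\xi,[x,x'])\le2\pi^2$. Letting $x'\to x$, we get
\[
c^2(1-x)|x-\xi|\le2\pi^2,\qquad0<x<1.
\]
If $\xi\ge(\sqrt2-1)^2$ we let $x\to0$, and otherwise we take $x=2-\sqrt2$. In both cases $c^2(\sqrt2-1)^2\le2\pi^2$. This means $c\le(2+\sqrt2)\pi$, a contradiction.
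\end{proof}

Since $3.3<2+\sqrt2<3.42$, the estimate (\ref{ANrate}) with $r$ close to $1$ is near the limit of what the nodes (\ref{DE}) allow. For every fixed $\alpha$ and large $n$, the rule of Theorem \ref{all} has a smaller worst-case error than any rule based on these nodes.

\section{Conclusions}\label{s6}

We have characterized the accuracies that $n$ common shifts can deliver to a family of fractional powers. The cost is the integral of the convex envelope of the logarithmic tolerances, and an end-corrected trapezoidal rule attains it. The upper and lower bounds differ by a constant factor when $\alpha$ stays in a compact subset of $(0,1)$. The rate $\exp(-c\sqrt{\alpha n/\ln n})$ turns out to be the best possible for bounds uniform in $\alpha\in(0,1)$, with $c=4\pi$ to leading order. We have not determined the analogue of Stahl's asymptotic constant for a family of exponents, and we have not treated $\beta>1$. The results are theoretical, and the behavior of the rule in floating-point arithmetic remains to be tested.

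\end{document}
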